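# Learning Sparse Disjunctions: Exact Trade-off between Mistakes and "I Don't Know"s in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many mistakes an efficient online learner can avoid by answering "I don't know" when the target is a disjunction of only $r$ out of $n$ variables. For every budget of $D$ such answers, we give a randomized algorithm with linear time per query whose expected number of mistakes is at most
$$\max\left\{r\ln\frac nr,\ \ r\lg\frac nr-\frac D2\right\}+O\left(\sqrt{r\log\frac nr}\right).$$
For $r=n^\gamma$ and every polynomially bounded $D$, we show that this is optimal among polynomial-time learners, including the leading constant, assuming that sparse random Label Cover is hard to refute. Thus each of the first $0.885\,r\ln(n/r)$ "I don't know"s saves half a mistake, and polynomially many more save nothing to first order. In contrast, with unlimited time, $O(n)$ "I don't know"s are known to bring the number of mistakes down to $r$. We also show that any polynomial-time learner with $o(r\log n)$ mistakes and polynomially many "I don't know"s would learn juntas of every constant size in fixed polynomial time.

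## 1 Introduction

**Few relevant variables.** In the mistake bound model, a learner sees inputs one at a time and predicts the value of a hidden function on each before being told that value. Littlestone's WINNOW algorithm [Lit88] learns a disjunction of $r$ out of $n$ variables with $O(r\log(n/r))$ mistakes and linear time per input. Every deterministic learner can be forced to make $r\lfloor\lg(n/r)\rfloor$ mistakes [Lit88], so extra computation gains at most a constant factor.

**Allowing "I don't know"s.** Sayedi, Zadimoghaddam, and Blum [SZB10] let the learner answer "I don't know" ($\perp$) a limited number of times. Their majority algorithm learns any finite class $H$ with $M$ mistakes and at most $(M+1)|H|^{1/(M+1)}$ $\perp$ answers, but it enumerates $H$. For unrestricted disjunctions, this reduces the number of mistakes from $n$ to $O(n/\log n)$ using polynomially many $\perp$ answers. Demaine and Zadimoghaddam [DZ13] proved this optimal. They also obtained nearly all of the saving in polynomial time, with $O(n\log\log n/\log n)$ mistakes.

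Those bounds ignore sparsity, and are far worse than WINNOW's when, say, $r=\sqrt n$. Can the two savings be combined? With unlimited time they can. There are at most $(en/r)^r$ targets, so the majority algorithm needs only $r$ mistakes and $O(n)$ $\perp$ answers, again saving a logarithmic factor. We determine how much of this saving an efficient learner can have.

**Our results.** Let
$$\Phi=r\ln\frac nr,\qquad M^*(D)=\max\left\{\Phi,\ \frac{\Phi}{\ln 2}-\frac D2\right\}.$$
Table 1 compares our bounds with earlier ones.

| Source | Mistakes | "I don't know"s | Time per query |
|---|---|---|---|
| [Lit88] | $O(\Phi)$ | $0$ | $O(n)$ |
| [SZB10] | $r$ | $O(n)$ | $n^{O(r)}$ |
| [DZ13] | $O(n\log\log n/\log n)$ | $O(n^2\log\log n)$ | $n^{O(1)}$ |
| Theorem 3.1 (randomized) | $M^*(D)+O(\sqrt\Phi)$ | $D$ | $O(n)$ |
| Theorem 3.1 (deterministic) | $\Phi/(1-\varepsilon)$ | $2\Phi/\varepsilon^2$ | $O(n)$ |
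| Theorem 4.1 (lower bound) | $(1-\varepsilon)M^*(D)$ | $D\le n^{O(1)}$ | polynomial |

Table 1: Bounds for disjunctions of $r$ variables. The last row takes $r=\lfloor n^\gamma\rfloor$ and assumes Hypothesis 2.1.

In Section 3, we attain $M^*(D)$ up to lower-order terms. We also give a deterministic algorithm whose mistake bound is below Littlestone's lower bound by a factor approaching $\ln2$.

In Section 4, we prove the main result: improving on $M^*(D)$ by any constant factor in polynomial time would refute sparse random Label Cover. The learner may be randomized, may use any hypotheses, and may be told all queries in advance. Some assumption is needed, since if P = NP then approximate counting makes the majority algorithm efficient.

In Section 5, we obtain the order of growth $r\log n$, without the sharp constant, from the older assumption that juntas are hard to learn.

**Techniques.** The algorithm uses WINNOW's weights and its relative-entropy potential, as in the analysis of randomized WINNOW by Auer and Warmuth [AW98]. We add one number, a price for $\perp$, which we update by the drift-plus-penalty method [Nee10].

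The hardness proof follows Daniely, Linial, and Shalev-Shwartz [DLS14] in turning a learner into a refutation algorithm. Like Feige's $\ln n$ threshold for Set Cover [Fei98], it attaches covering gadgets to a Label Cover instance. The difficulty is that the instance has only $\tilde O(r)$ constraints, while the learner may answer $\perp$ on $n^{100}$ queries.

Our main new ingredient is a gadget that hides one False query among an arbitrary polynomial number of True ones. It uses polylogarithmically many constraints and consumes only $1+o(1)$ units of WINNOW's potential. The gadget borrows random folding from the sum-check protocol [LFKN92], and its pieces are individually almost uniform, as in instance hiding [BF90]. We conceal the pieces among irrelevant variables by a soft-covering estimate [Hay06].

## 2 Model

The target is a set $R$ of at most $r$ *relevant* variables out of $n$, where $r$ is known and $n\ge3r$. A query is a set $Q$ of variables, and its label is True exactly when $Q\cap R\ne\emptyset$. The learner answers True, False, or $\perp$, and then sees the label. Negated variables can be handled by doubling $n$, which changes our bounds by $O(r)$.

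A labeled sequence is *realizable* if some target produces it. A learner has *bounds* $(M,D)$ if, on every fixed realizable sequence, its expected numbers of mistakes and $\perp$ answers are at most $M$ and $D$. It runs in *polynomial time* if it handles the $t$th query in time polynomial in $n$ and $t$. When simulating it on other sequences, we treat a time overrun as $\perp$.

A *Label Cover* instance consists of a bipartite graph with $r$ vertices on each side and a *projection* $\pi_{uv}:[k]\to[L]$ for each edge $uv$. It is *satisfiable* if the left vertices can be given values $y_u\in[k]$, and the right vertices values $\omega_v\in[L]$, so that $\pi_{uv}(y_u)=\omega_v$ on every edge.

In a *random* instance with parameters $(\Delta,k,L)$, where $L$ divides $k$, each edge is present independently with probability $\Delta/r$. Each projection is an independent, uniformly random *balanced* map, meaning that it takes every value $k/L$ times. A *refuter* is a randomized algorithm that accepts every satisfiable instance with probability at least $2/3$, and accepts a random instance with probability $o(1)$.

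**HYPOTHESIS 2.1.** *Let $\Delta=r^{o(1)}$, $L=r^{o(1)}$, and $k=r^{\alpha+o(1)}$ for a constant $\alpha>0$. There is no polynomial-time refuter for these parameters.*

This is our formulation of a case of the log-density prediction of Chlamtáč, Manurangsi, Moshkovitz, and Vijayaraghavan [CMMV17]. They propose that Label Cover becomes hard where local algorithms fail on random instances, and subpolynomial degrees lie deep in that regime. The hypothesis holds if any distribution on satisfiable instances is computationally indistinguishable from random. Appendix B gives unconditional evidence for it.

## 3 Algorithm based on Pricing

**THEOREM 3.1.** *For every integer $D\ge0$, Algorithm 1 gives at most $D$ $\perp$ answers and makes at most $M^*(D)+O(\sqrt\Phi)$ mistakes in expectation. For $0<\varepsilon\le1/2$, a deterministic variant makes at most $\Phi/(1-\varepsilon)$ mistakes and gives at most $2\Phi/\varepsilon^2$ $\perp$ answers. Both use $O(n)$ arithmetic operations per query.*

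### 3.1 Overview

Each variable has a weight $w_i$, initially $r/n$. For a query $Q$, let $\theta=\sum_{i\in Q}w_i$. If the label is False, we set the weights in $Q$ to zero. If it is True and $\theta<1$, we divide them by $\theta$. Define the *gains* of the two labels by
$$g_{\rm False}=\theta,\qquad g_{\rm True}=\begin{cases}\theta-1-\ln\theta&\text{if }\theta<1,\\0&\text{otherwise,}\end{cases}$$
with $g_{\rm True}=\infty$ at $\theta=0$. The *favored* label is one with the smaller gain, denoted $g_{\min}$.

We also keep a price $\lambda$, initially $0$. Let $\eta=1/\sqrt\Phi$ and $\kappa=2/\ln2-2\approx0.885$.

> **Algorithm 1: processing a query $Q$**
>
> 1. Let $\nu=\min\{\lambda,1/2\}$ and $p=\min\{1,(1+\kappa\nu)g_{\min}/\nu\}$, with $p=1$ if $\nu=0$.
> 2. With probability $1-p$, answer the favored label.
> 3. Otherwise *hedge*: answer $\perp$ if $\lambda<1/2$, and a fair coin flip if $\lambda\ge1/2$.
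> 4. Receive the label and update the weights. Let $g$ be the minimum of $1$ and this label's gain.
> 5. Let $d=p$ if $\lambda<1/2$, and $d=0$ otherwise. Set $\lambda\leftarrow\max\{0,\lambda+\eta(d-\kappa g)\}$.
>
> *Cap:* after $D$ $\perp$ answers, replace each further $\perp$ by a fair coin flip, leaving the updates unchanged.

We analyze exact arithmetic. Keeping $O(\log(nt))$ bits in round $t$, with weights and gains rounded upward, introduces summable errors and changes the mistake bounds by $O(1)$.

### 3.2 Analysis

**LEMMA 3.1.** *The gains of the correct labels sum to at most $\Phi$.*

*Proof:* Relevant variables keep positive weight, so we can define
$$\Psi=\sum_{i\notin R}w_i+\sum_{i\in R}(w_i-1-\ln w_i)\ge0.$$
Initially $\Psi=r-|R|+|R|\ln(n/r)\le\Phi$. A False label decreases $\Psi$ by $\theta$. A True label with $\theta<1$ decreases it by $|Q\cap R|\ln(1/\theta)-(1-\theta)\ge g_{\rm True}$. $\square$

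For the next two lemmas we ignore the cap. Then $d$ is the probability of $\perp$ in a round. Let $m$ be the probability of a mistake in that round.

**LEMMA 3.2.** *In every round, $m+\lambda d\le(1+\kappa\lambda)g$, where $\lambda$ is the price before the update.*

*Proof:* Charge $1$ for wrongly answering the favored label in Step 2, and $\nu$ for a hedge. The expected charge is $m+\lambda d$, and it is at most $1$. Put $c=1+\kappa\nu$. It suffices to bound the expected charge by $c$ times the gain of the correct label.

This is immediate if $p=1$. If $p<1$ and the favored label is correct, the expected charge is $p\nu=cg_{\min}$. In the remaining case, let $g'$ be the gain of the other label. The expected charge is $1-(1-\nu)cg_{\min}/\nu$, so we need
$$c\,[(1-\nu)g_{\min}+\nu g']\ge\nu. \tag{1}$$
For $0<x<1$, the function $xg_{\rm True}+(1-x)g_{\rm False}$ of $\theta$ is minimized at $\theta=x$, where it equals $x\ln(1/x)$. Taking $x=1-\nu$ or $x=\nu$, according to which label is favored, reduces (1) to
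$$c\ge\frac{\nu}{(1-\nu)\ln\frac1{1-\nu}}\qquad\text{and}\qquad c\ln\frac1\nu\ge1\qquad(0<\nu\le1/2).$$
The right side of the first inequality equals $\int_0^1(1-\nu)^{-z}\,dz$. It is convex in $\nu$ and agrees with $1+\kappa\nu$ at $0$ and $1/2$, so that inequality holds. The left side of the second has derivative $\kappa\ln(1/\nu)-1/\nu-\kappa<0$, and equals $1$ at $\nu=1/2$. $\square$

**LEMMA 3.3.** *Over any number of rounds, $\sum d\le\kappa\Phi+\sqrt\Phi/2+1$ and $\sum m\le\Phi+\sqrt\Phi+1$.*

*Proof:* The price rises only when it is below $1/2$, so it never exceeds $1/2+\eta$. It is always at least $\eta\sum(d-\kappa g)$. Together with Lemma 3.1, this gives the first bound.

Since $d,g\in[0,1]$, the updated price $\lambda'$ satisfies
$$\lambda'^2\le\lambda^2+2\eta\lambda(d-\kappa g)+\eta^2(d+g).$$
Summing gives $\sum\lambda(\kappa g-d)\le\frac\eta2\sum(d+g)\le\sqrt\Phi+1$. By Lemma 3.2, $m\le g+\lambda(\kappa g-d)$, and the second bound follows. $\square$

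**Proof of Theorem 3.1:** The weights and price do not depend on the algorithm's coins. Hence the number $Z$ of $\perp$ answers without the cap is a sum of independent indicators, and
$$\mathbb E\max\{Z-D,0\}\le\max\{\mathbb EZ-D,0\}+\sqrt{\mathbb EZ}\le\max\{\kappa\Phi-D,0\}+O(\sqrt\Phi).$$
The cap adds half this many expected mistakes to the bound of Lemma 3.3. Finally, $\Phi+\frac12\max\{\kappa\Phi-D,0\}=M^*(D)$.

The deterministic variant uses the same weights. It answers True if $\theta\ge1-\varepsilon$, False if $\theta\le1/8$, and $\perp$ otherwise. The correct label has gain at least $1-\varepsilon$ on each mistake, and at least $\varepsilon^2/2$ on each $\perp$. Lemma 3.1 gives both bounds. $\square$

## 4 Hardness Result

From now on, fix a rational $\gamma\in(0,1)$, let $r=\lfloor n^\gamma\rfloor$, and take $n$ sufficiently large. Every large integer $r$ arises from some such $n$. Set
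$$h=\lceil\lg\lg r\rceil,\quad q=4^h,\quad L=(q^2-1)^h(q-1),\quad \Delta=2\lceil\lg^5r\rceil.$$
Both $L$ and $\Delta$ are $r^{o(1)}$.

**THEOREM 4.1.** *Fix $0<\varepsilon<1$ and $c>0$. Suppose that a polynomial-time learner has, for all large $n$, bounds $(M,D)$ with $D\le n^c$ and $M\le(1-\varepsilon)M^*(D)$. Then for some constant $\alpha>0$ there is a polynomial-time refuter for the parameters $(\Delta,k,L)$ with $k=L\lceil r^\alpha\rceil$. Hence no such learner exists under Hypothesis 2.1. This holds even if the learner is given all queries in advance.*

We turn a Label Cover instance into a labeled sequence, organized in batches. A satisfiable instance gives a realizable sequence. For a random instance, the queries reveal almost nothing about the labels.

### 4.1 Gadgets

A *gadget* describes one batch. It has $T$ *positions* and a finite set of *outcomes*. Each outcome $b$ labels every position True or False.

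The gadget also has $a$ *roles*. Role $i$ has a finite set of *cells*, each of which covers some positions, and a distribution $\mu_i$ of full support on these cells. For every outcome $b$ and seed $\omega\in[L]$, the role selects a cell $\sigma_i(b,\omega)$. We require:

> **Covering property.** The cells $\sigma_1(b,\omega),\dots,\sigma_a(b,\omega)$ together cover exactly the positions that $b$ labels True.

Although the selected cells jointly determine the labels, each one alone should reveal little. For uniform $\omega$ and a cell $z$, put
$$\Lambda_i(b,z)=\frac{\Pr_\omega[\sigma_i(b,\omega)=z]}{\mu_i(z)}.$$
For $0<s\le1$, the *$s$-cost* of the gadget is
$$\frac1s\sum_{i=1}^a\ln\mathbb E_{b,\omega}\left[\Lambda_i(b,\sigma_i(b,\omega))^s\right],$$
where $b$ and $\omega$ are uniform and independent. Each summand is nonnegative, by Jensen's inequality and nonnegativity of relative entropy.

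We will fit about $\Phi/C$ batches of cost $C$ into one sequence. There is one gadget for each branch of $M^*$.

**LEMMA 4.1 (coin gadget).** *There is a gadget with one position, outcomes True and False, and $q-1$ roles, whose $s$-cost is $(2^s-1)/(2s)+o(1)$ for every fixed $s$.*

*Proof:* Let $a=q-1$, which divides $L$, and let $x=1/(2a)$. Each role has a full cell, which covers the position, and an empty cell. The full cell has $\mu_i$-probability $x$. Role $i$ selects it exactly when $b$ is True and $\omega\equiv i\pmod a$. The covering property is clear. The expectation for each role is
$$x2^s+\left(\tfrac12-x\right)\left(\frac{1-2x}{1-x}\right)^s+\tfrac12(1-x)^{-s}=1+(2^s-1)x+O(x^2).$$
Take logarithms and sum over the roles. $\square$

**LEMMA 4.2 (folding gadget).** *For every $T\le n^{O(1)}$ there is a gadget with $T$ positions in which the outcomes are the positions, and outcome $b$ labels only $b$ False. It has at most $8\lg^3r$ roles, and its $s$-cost is at most $1+2^{-h}$ for every $s$.*

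*Proof:* Let $\mathbb F$ be the field with $q$ elements. Identify the positions with $T$ distinct vectors in $\mathbb F^{2^h}$. This is possible because $q^{2^h}\ge r^{2h}$. Identify the $L$ seeds with the tuples $(\varphi_1,\dots,\varphi_{h+1})$, where $\varphi_1,\dots,\varphi_h\in\mathbb F^2\setminus\{0\}$ and $\varphi_{h+1}\in\mathbb F\setminus\{0\}$.

*Construction.* Fold a vector $x=x^{(0)}$ as follows. For $j=1,\dots,h$, split $x^{(j-1)}$ into consecutive pairs, called the *blocks of level $j$*. Form $x^{(j)}$ by replacing each pair $z$ with $\det(\varphi_j,z)$. The single entry of $x^{(h)}$ is the only block of level $h+1$. There are $2^h$ blocks in all.

Write $x[\beta]$ for the content of block $\beta$. It is linear in $x$. If $\beta$ has level $j$, it depends on the seed only through $\varphi_1,\dots,\varphi_{j-1}$.

There is one role $(\beta,\tau)$ for each block $\beta$ and nonzero $\tau\in\mathbb F$, giving $2^h(q-1)\le8\lg^3r$ roles. If $\beta$ has level $j$, a cell of this role is a tuple $(\varphi_1,\dots,\varphi_{j-1},z)$, where $z\in\mathbb F^2$ for $j\le h$ and $z\in\mathbb F$ for $j=h+1$. It covers the positions $x$ for which $x[\beta]=z$ under these folding directions. The distribution $\mu_{(\beta,\tau)}$ is uniform, and the selected cell is
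$$\sigma_{(\beta,\tau)}(b,\omega)=(\varphi_1,\dots,\varphi_{j-1},\ b[\beta]+\tau\varphi_j).$$

*Covering.* No selected cell covers $b$, since $\tau\varphi_j\ne0$. For $x\ne b$, let $j\le h+1$ be largest with $(x-b)^{(j-1)}\ne0$. Choose a block $\beta$ of level $j$ with $(x-b)[\beta]\ne0$. If $j\le h$, this block folds to zero, so it is a multiple of $\varphi_j$. If $j=h+1$, it is a scalar and is again a multiple of $\varphi_j$. Thus $x[\beta]=b[\beta]+\tau\varphi_j$ for some $\tau\ne0$, and $x$ is covered.

*Cost.* Given $b$ and $\varphi_1,\dots,\varphi_{j-1}$, the last component of the selected cell is uniform among the values other than $b[\beta]$. Its likelihood ratio is therefore $q^2/(q^2-1)$ if $j\le h$, and $q/(q-1)$ otherwise. The cost is
$$(q-1)\ln\frac q{q-1}+(2^h-1)(q-1)\ln\frac{q^2}{q^2-1}\le1+\frac{2^h-1}{q+1}\le1+2^{-h}.\qquad\square$$

### 4.2 Constructing the Queries

Fix constants $\delta,s\in(0,1)$ and $C>0$, and take either gadget, assuming its $s$-cost is at most $C$. Set
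$$\alpha=\frac{s\delta(1-\gamma)}5,\quad \ell=\left\lfloor\frac{(1-\delta)\ln(n/r)}C\right\rfloor,\quad S=r(\ell-1),\quad K=k^2,\quad N=\left\lfloor\frac n{rK}\right\rfloor.$$
Suppose that every left degree of the instance is at least $\lg^5r$. This exceeds $a\ell=O(\log^4r)$.

**Step 1: Stars.** Keep exactly $a\ell$ edges at each left vertex. Split the edges at each right vertex into *stars* of $a$ edges, discarding fewer than $a$. At least $S$ stars result. Keep exactly $S$ of them.

Split each left vertex into $\ell$ copies with at most $a$ edges each. By König's theorem, the bipartite graph between copies and stars has a proper edge coloring with $a$ colors. Use the colors as roles. Each star then has one leaf in each role, and each left vertex plays each role at most $\ell$ times. This step depends only on the graph.

**Step 2: Padding.** Independently for each left vertex, embed its $k$ values into $[K]$ by a uniformly random injection. Extend its projections to the other values by independent uniform elements of $[L]$. This preserves satisfiability.

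**Step 3: Cells.** The variables are the triples $(u,y,z)$ with $u$ a left vertex, $y\in[K]$, and $z\in[N]$. Any remaining variables go unused. Independently choose a uniform slot $z^*(u,y)\in[N]$ for each $(u,y)$, and a uniform outcome $b_e$ for each star $e$.

Suppose that $e$ has center $v$, and that its leaf $u$ has role $i$. For this star, give the variable $(u,y,z^*(u,y))$ the cell $\sigma_i(b_e,\pi_{uv}(y))$, for every $y$. Give every other variable belonging to $u$ an independent cell drawn from $\mu_i$.

**Step 4: Queries.** Each star $e$ produces a batch of $T$ queries, in a fixed order. The query for position $x$ consists of the variables whose cell for $e$ covers $x$. Its label is the one that $b_e$ assigns to $x$.

All four steps take polynomial time.

### 4.3 Analysis

**LEMMA 4.3.** *If the instance is satisfiable, the sequence is realizable.*

*Proof:* Take satisfying values $y_u,\omega_v$ for the padded instance. Let $R$ consist of the $r$ variables $(u,y_u,z^*(u,y_u))$. For a star $e$ with center $v$, the cells given to members of $R$ are exactly $\sigma_1(b_e,\omega_v),\dots,\sigma_a(b_e,\omega_v)$. Apply the covering property. $\square$

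Now fix the graph and let the projections be random. We write $\mathrm{KL}$ for relative entropy with natural logarithms. The purpose of padding is to remove most of the dependence caused by balance.

**LEMMA 4.4.** *The padded projections on the retained edges have relative entropy at most $2r$ with respect to independent uniform maps $[K]\to[L]$.*

*Proof:* Different left vertices are independent, so we prove a bound of $2$ for one vertex.

Let $p_j$ be the largest probability of any vector of counts in $j$ uniform draws from $[L]$. The balanced vector attains $p_k$. Given a vector for $j-1$ draws, adding one to its smallest count multiplies its probability by at least $j/(j-1+L)$. Hence $p_{j-1}\le e^{L/j}p_j$, and
$$\frac{p_{k-i}}{p_k}\le\exp\Big(L\sum_{j=k-i+1}^k\frac1j\Big)\le\exp\Big(\frac{iL(1+\ln k)}k\Big).$$

Let $A$ be the random image of the injection. The density of this vertex's projections with respect to uniform maps is
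$$W=\mathbb E_A\prod_\pi\frac{\mathbf 1[\pi\text{ is balanced on }A]}{p_k},$$
with at most $a\ell$ factors. If $|A\cap A'|=i$, a uniform map is balanced on both sets with probability at most $p_kp_{k-i}$. Also $a\ell L(1+\ln k)\le k$. For an independent copy $A'$ of $A$, we get
$$\mathbb E_{\rm uniform}W^2\le\mathbb E\,e^{|A\cap A'|}\le\left(1+(e-1)\frac kK\right)^k\le e^2.$$
The middle inequality expands $e^{|A\cap A'|}$ as $\sum_{B\subseteq A\cap A'}(e-1)^{|B|}$ and uses $\Pr[B\subseteq A']\le(k/K)^{|B|}$. By Jensen's inequality, the relative entropy is at most $\ln\mathbb E_{\rm uniform}W^2\le2$. $\square$

Let $P$ be the joint distribution of the outcomes and all cells. Let $P_0$ be the distribution in which the outcomes are uniform and every cell is drawn from its $\mu_i$, all independently. Under $P_0$, the outcomes are independent of the queries.

**LEMMA 4.5.** $\mathrm{KL}(P\,\|\,P_0)\le3r$.

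*Proof:* Let $P_1$ be the distribution obtained by running Step 3 on independent uniform maps. By Lemma 4.4 and data processing, $\mathrm{KL}(P\|P_1)\le2r$.

Let $\Lambda(u,y,z)$ be the product, over the stars $e$ containing $u$, of the ratio $\Lambda_i(b_e,\cdot)$ at this variable's cell for $e$. Here $i$ is the role of $u$ in $e$. Under $P_1$, the cells belonging to different pairs $(u,y)$ are independent given the outcomes. Therefore
$$\frac{P_1}{P_0}=\prod_{u,y}Z_{u,y},\qquad\text{where}\quad Z_{u,y}=\frac1N\sum_{z=1}^N\Lambda(u,y,z),$$
and so
$$\mathrm{KL}(P\|P_0)=\mathrm{KL}(P\|P_1)+\sum_{u,y}\mathbb E_P\ln Z_{u,y}.$$

Fix $(u,y)$, and let $\Lambda^*$ be the ratio at slot $z^*(u,y)$. Under $P$, the values $\pi_{uv}(y)$ on different edges are independent and uniform. These edges lie in different stars, so their outcomes are independent too. Each role occurs at most $\ell$ times at $u$, which gives
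$$\mathbb E_P(\Lambda^*)^s\le e^{sC\ell}\le(n/r)^{s(1-\delta)}.$$
Given the outcomes, the slot, and its cells, each of the other $N-1$ ratios has mean $1$. Jensen's inequality and $\ln(1+x)\le x^s/s$ now give
$$\mathbb E_P\ln Z_{u,y}\le\mathbb E_P\ln\left(1+\frac{\Lambda^*}N\right)\le\frac{(n/r)^{s(1-\delta)}}{sN^s}\le\frac{2K}s(n/r)^{-s\delta}.$$
There are $rK$ pairs. Since $K^2=r^{4\alpha+o(1)}$ and $(n/r)^{s\delta}\ge r^{5\alpha}$, their total contribution is at most $r$. $\square$

The last lemma shows that $\perp$ answers are of little use when the False queries are perfectly hidden.

**LEMMA 4.6.** *Consider $S$ batches of $T=n(D'+1)$ queries. Suppose that exactly one query in each batch is labeled False, at a uniform position independent of all queries and of the other such positions. Then any learner has probability at most $2^Sn^{-\delta S}$ of making at most $(1-\delta)S$ mistakes while giving at most $D'$ $\perp$ answers.*

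*Proof:* Call a batch *clean* if it has no mistake and at most $D'$ $\perp$ answers. Fix all queries, the learner's coins, and the labels of earlier batches. Simulate the learner on the next batch with every label True. The real run gives the same answers up to and including the False position. If the batch is clean, that position must be among the first $D'+1$ at which the simulation does not answer True.

Thus each batch is clean with conditional probability at most $1/n$. The event in the lemma requires at least $\delta S$ clean batches. Take a union bound over sets of batches. $\square$

**Proof of Theorem 4.1:** Let $\delta=\varepsilon/10$, and choose $s$ so small that $(2^s-1)/(2s)<(1+\delta)(\ln2)/2$. The refuter accepts immediately if some left degree is below $\lg^5r$. By a Chernoff bound, this has probability $o(1)$ on a random instance. Otherwise it uses two tests.

*Test 1.* Use the coin gadget with $C=(1+\delta)(\ln2)/2$, so that $S/2\ge(1-2\delta)\Phi/\ln2$. Run the learner, replacing its $\perp$ answers by fair coin flips. Accept if there are at most $(1-\delta)S/2$ errors.

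*Test 2.* Use the folding gadget with $C=1+\delta$, so that $S\ge(1-2\delta)\Phi$. Take $D'=\lceil n^c/\delta\rceil$ and $T=n(D'+1)$. Accept if the learner makes at most $(1-\delta)S$ mistakes and gives at most $D'$ $\perp$ answers.

The refuter runs each test $\lceil1/\delta\rceil$ times with fresh coins, and accepts if any run accepts.

Suppose the instance is satisfiable. By Lemma 4.3, the learner's bounds apply. There are two cases.

- If $M^*(D)=\Phi/\ln2-D/2$, then
$$M+D/2\le\frac\Phi{\ln2}-\varepsilon\Phi\le(1-6\delta)\frac{\Phi}{\ln2}\le(1-4\delta)\frac S2$$
in Test 1. By Markov's inequality, that test accepts with probability at least $3\delta$.
- If $M^*(D)=\Phi$, then $M\le(1-4\delta)S$ in Test 2. Two applications of Markov's inequality show that it accepts with probability at least $3\delta-\delta$.

In both cases, the refuter accepts with probability at least $1-e^{-2}>2/3$.

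Now suppose the projections are random. Under $P_0$, the number of errors in Test 1 is binomial with parameters $S$ and $1/2$, and Lemma 4.6 applies to Test 2. So for either test, the acceptance event $E$ has $P_0(E)\le e^{-\Omega(r\log n)}$. Data processing gives
$$\mathrm{KL}(P\|P_0)\ge P(E)\ln\frac1{P_0(E)}-\ln2.$$
By Lemma 4.5, $P(E)=O(1/\log n)$. A union bound over the constant number of runs finishes the proof. $\square$

## 5 Hardness based on Juntas

A *$j$-junta* is a Boolean function of $k$ variables that depends on at most $j$ of them. Learning juntas from uniform examples with an exponent independent of $j$ is a long-standing problem [MOS04].

**THEOREM 5.1.** *Suppose that, for $r=\lfloor n^\gamma\rfloor$, a polynomial-time learner has bounds $(o(r\log n),n^c)$. Then there is a constant $c'$ such that, for every fixed $j$, the $j$-juntas on $k$ variables can be learned from uniform examples in time $O(k^{c'})$.*

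Call a list of vectors in $\{0,1\}^k$ *$j$-covered* if there is a set of at most $j$ coordinates on which no vector of the list is all zero.

**LEMMA 5.1.** *Given such a learner, there is a test that accepts every $j$-covered list of a prescribed polynomial length with probability at least $0.9-o(1)$, and accepts a uniform list with probability $o(1)$. Its running time is polynomial in $k$, with exponent independent of $j$.*

*Proof:* Choose $n=k^{O(1)}$ with $N=\lfloor n/r\rfloor\ge4k^2$, and form $\lfloor r/j\rfloor$ disjoint groups of $N$ variables. Let $D'=\lceil10n^c\rceil$ and $T=n(D'+1)$. For each group, generate $\lfloor\frac12\lg N\rfloor$ batches, each consisting of $T$ independent uniform subsets of the group. Label one uniformly chosen query in each batch False, and the others True. There are $S=\Omega(r\log n/j)$ batches.

Each variable independently avoids all False queries with probability at least $N^{-1/2}$. With probability $1-o(1)$, every group therefore contains at least $k$ such variables. If some group does not, accept. Otherwise overwrite each True query, on the first $k$ such variables of its group, with a new vector from the list. Accept if the learner makes at most $S/2$ mistakes and gives at most $D'$ $\perp$ answers.

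For a uniform list, overwriting does not change the distribution, so Lemma 4.6 applies with $\delta=1/2$. For a $j$-covered list, the sequence is realizable with at most $j$ relevant variables per group, and Markov's inequality applies. $\square$

**Proof of Theorem 5.1:** Let $f$ be a nonconstant $j$-junta. Each label has probability at least $2^{-j}$, so we can draw examples conditioned on either label. Fix a label, and let $p_i$ be the test's acceptance probability on such examples after their first $i$ coordinates are replaced by fresh random bits. If coordinate $i$ is irrelevant, then $p_i=p_{i-1}$.

For the label other than $f(0,\dots,0)$, the original list is $j$-covered, so $p_0-p_k\ge1/2$ for large $k$. Some relevant coordinate then has $|p_i-p_{i-1}|\ge1/(2j)$. Estimating every $p_i$ to within $1/(10j)$, for both labels, finds a relevant coordinate with high probability.

As in [MOS04], we recurse on both restrictions of that coordinate by filtering examples, and stop when sampling shows a restriction to be constant. The overhead is $2^{O(j)}$. $\square$

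## 6 Future Directions

- **Weaker assumptions.** The sharp constant rests on Hypothesis 2.1. Can it be derived from the hardness of juntas or of planted clique?
- **Very small $r$.** Our lower bounds take $r$ polynomial in $n$. What is the trade-off when $r$ is smaller than the number of roles in the folding gadget?
- **Deterministic learners.** Under Hypothesis 2.1, our results give the optimal leading term $\Phi$ for deterministic learners whenever $D/\Phi\to\infty$ and $D$ is polynomial. We have not determined their curve for $D=\Theta(\Phi)$.

## References

[AW98] P. Auer and M. K. Warmuth. Tracking the best disjunction. *Machine Learning*, 32:127–150, 1998.

[BEG+26] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, and J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.

[BF90] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In *STACS*, 1990.

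[BKST25] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[CMMV17] E. Chlamtáč, P. Manurangsi, D. Moshkovitz, and A. Vijayaraghavan. Approximation algorithms for Label Cover and the log-density threshold. In *SODA*, 2017.

[DLS13] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

[DLS14] A. Daniely, N. Linial, and S. Shalev-Shwartz. From average case complexity to improper learning complexity. In *STOC*, 2014.

[DZ13] E. D. Demaine and M. Zadimoghaddam. Learning disjunctions: Near-optimal trade-off between mistakes and "I don't know"s. In *SODA*, pages 1369–1379, 2013.

[Fei98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[Hay06] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inform. Theory*, 52(4), 2006.

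[Hop18] S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[LFKN92] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 39(4):859–868, 1992.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[Mon26] O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.

[MOS04] E. Mossel, R. O'Donnell, and R. Servedio. Learning functions of k relevant variables. *J. Comput. Syst. Sci.*, 69(3):421–434, 2004.

[Nee10] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[NZ20] G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. In *COLT*, 2020.

[SZB10] A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. In *NIPS*, 2010.

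[ZC16] C. Zhang and K. Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. In *COLT*, 2016.

## A More Related Work

Zhang and Chaudhuri [ZC16] characterize the trade-off for deterministic learners with unlimited time. Neu and Zhivotovskiy [NZ20] use randomized abstention at a fixed price in prediction with expert advice. Recent work treats adversarial injections into random sequences [BEG+26] and agnostic learning [Mon26].

Gaps between efficient and unrestricted learners are known for sample complexity, for example for halfspaces over sparse vectors [DLS13] and for classes built from NP-hard problems [BKST25]. For sparse disjunctions, the mistake bounds of the two kinds of learner agree up to a constant factor until $\perp$ answers are allowed.

## B Evidence for the Hypothesis

In a *planted* instance, the graph is drawn as in Section 2, the values $y_u,\omega_v$ are uniform, and each balanced projection is conditioned on $\pi_{uv}(y_u)=\omega_v$. A refuter would distinguish planted from random instances. We show that low-degree tests, in the spirit of [Hop18], do not. This does not prove Hypothesis 2.1, and nothing above depends on it.

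**LEMMA B.1.** *Take parameters as in Hypothesis 2.1. Let $H$ be any sum of functions, each depending on the graph and on at most $t=r^{0.99}$ specified projections. Then*
$$|\mathbb E_{\rm planted}H-\mathbb E_{\rm random}H|\le o(1)\sqrt{\mathrm{Var}_{\rm random}H}.$$

*Proof:* Given the graph, the likelihood ratio is $\sum_FW_F$, where $F$ ranges over edge sets and
$$W_F=\mathbb E_{y,\omega}\prod_{uv\in F}\big(L\cdot\mathbf 1[\pi_{uv}(y_u)=\omega_v]-1\big).$$
Each $W_F$ is orthogonal to every function that ignores an edge of $F$. By Cauchy–Schwarz, it suffices to show that $\sum_{1\le|F|\le t}\mathbb EW_F^2=o(1)$ on average over the graph.

Take two independent assignments $(y,\omega)$ and $(y',\omega')$. Let $X_u=1$ if $y_u=y'_u$, and $X_u=-1/(k-1)$ otherwise. Let $Y_v=L\cdot\mathbf 1[\omega_v=\omega'_v]-1$. Averaging over the balanced projections gives $\mathbb EW_F^2=\mathbb E\prod_{uv\in F}X_uY_v$.

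The $X_u$ and $Y_v$ are independent with mean zero, so only sets $F$ with no vertex of degree one contribute. Suppose such an $F$ has $j$ edges and $i$ vertices, of which $i_0$ are on the left. Then $i\le j$ and $i-i_0\le j/2$. Since $|Y_v|\le L$, $|X_u|\le1$, and $\mathbb EX_u^2\le2/k$, its contribution is at most $L^j(2/k)^{i_0}$.

There are at most $(2er/i)^i(ei)^j$ candidates with $i$ vertices and $j$ edges, and each is present with probability $(\Delta/r)^j$. Put $\rho=\max\{t/r,2/k\}=r^{-\Omega(1)}$. Then $(i/r)^{j-i}(2/k)^{i_0}\le\rho^{j/2}$. The sum is therefore at most
$$\sum_{j\ge1}j\,(2e^2\Delta L\sqrt\rho)^j=o(1).\qquad\square$$
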